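# A dimension threshold for the square-root bound on the discretization error of interior efficient sets in generic smooth multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** For two convex quadratic objectives, the nondominated points of a sample with dispersion $t$ are known to lie within Hausdorff distance $O(\sqrt t)$ of the efficient set. We ask when this rate survives without convexity. We consider $d$ smooth objectives in $q\ge2$ variables, $2\le d\le q+1$, whose weakly efficient set is interior to a compact convex feasible set. If $2q\ge 3d-6$, the worst-case distance is $\Theta(\sqrt t)$ for an open and dense set of such problems. If $2q\le 3d-10$, it is at least of order $t^{1/3}$ on a nonempty open set of them. For each $d$, at most two values of $q\ge d-1$ remain undecided.

**Keywords** multi-objective optimization · nonconvex · Pareto set approximation · error bound · genericity

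## 1 Introduction

We study how accurately the nondominated points of a finite sample locate the efficient set of a smooth, possibly nonconvex problem
$$\text{minimize}\quad f(x)=(f_1(x),\dots,f_d(x))\quad\text{s.t.}\quad x\in\mathcal X\subset\mathbb R^q. \tag{P}$$
Write $\mathcal E=\mathcal E(f)$ for the efficient set and $\mathcal P=f(\mathcal E)$ for the Pareto set. Given a finite sample $\mathcal X_m\subset\mathcal X$, let $\mathcal E_m$ consist of the sampled points that no sampled point dominates, and let $\mathcal P_m=f(\mathcal E_m)$. The *dispersion* of the sample is $\operatorname{dist}(\mathcal X,\mathcal X_m)$.

Ondes and Hunter [14] prove that dispersion $t$ gives Hausdorff distance $\mathbb H(\mathcal E,\mathcal E_m)=O(\sqrt t)$ for two convex quadratics with an interior efficient set. Their proof encloses intersections of sublevel sets in small balls. Space-filling samples matter most for nonconvex problems, however, and there these intersections can be too long.

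*Example 1* Near the origin of $\mathbb R^3$, let
$$f(u_1,u_2,y)=(u_1,\ u_2,\ y^4+u_1y^2+u_2y-u_1-u_2).$$
The origin is locally efficient, and the set where all three objectives are at most $t$ has diameter of order $t^{1/4}$. The first three $y$-derivatives of $f_3$ vanish at the origin and have an invertible Jacobian there. Hence small perturbations do not remove the degeneracy.

### 1.1 Problem Statement

Define the worst-case discretization error
$$\Delta_f(t):=\sup\{\mathbb H(\mathcal E,\mathcal E_m):\ \mathcal X_m\subset\mathcal X\text{ finite},\ \operatorname{dist}(\mathcal X,\mathcal X_m)\le t\}.$$
For which $(q,d)$ does $\Delta_f(t)=O(\sqrt t)$ hold for a generic smooth problem with interior solutions?

### 1.2 Related Literature and Our Contributions

The bound in [14] was motivated by simulation optimization [13]. Its authors later treat general continuous objectives, but measure an optimality gap instead of the Hausdorff distance [15]. Passing from a gap to a distance requires an error bound. Such bounds are known under strong convexity [18], and they are studied for merit functions in [6] and for semialgebraic data in [8]. For one objective, generic polynomial problems have quadratic growth [10]. Example 1 shows that quadratic growth at every efficient point is not generic for three objectives.

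The study of generic efficient sets goes back to Smale [17]; Lovison and Pecci [11] survey the resulting stratification theory. Daniilidis and Pang [2] prove that closed-valued semialgebraic set-valued maps are generically strictly continuous. Neither line of work gives a discretization rate.

We show that the square-root rate is generic when there are at least about three variables for every two objectives, and that this ratio cannot be lowered. The positive result covers all $q\ge d$ when $d\le6$. Our smallest counterexample has $q=7$ and $d=8$.

The main new tool is a subgradient inequality for the square root of a polynomial that is nonnegative on a quadric. It is uniform as the quadric degenerates. Its unconstrained version follows from the sum-of-squares lemma of Fefferman and Phong [4], which suggested our approach. We also use a stability lemma, which adapts semialgebraic Sard arguments [2,7] to smooth data.

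### 1.3 Notation and Terminology

The Euclidean norm is $\|\cdot\|$, the $\ell_1$-norm is $|\cdot|_1$, and $\mathbf 1=(1,\dots,1)$. The relation $\leqq$ is componentwise. We write $\operatorname{dist}(\mathcal A,\mathcal B)=\sup_{a\in\mathcal A}\inf_{b\in\mathcal B}\|a-b\|$, and $\mathbb H$ is the larger of the two one-way distances.

The weakly efficient set $\mathcal W=\mathcal W(f)\supseteq\mathcal E$ consists of the feasible points at which the objectives cannot all be strictly improved. Let
$$\mathcal D(x):=\{y\in\mathcal X:f(y)\leqq f(x)\}.$$
Fix a closed ball $\Omega\supseteq\mathcal X$. Let $C^r=C^r(\Omega,\mathbb R^d)$, and let $\|f\|_j$ be the largest supremum norm of a derivative of order at most $j$ of any $f_k$. Constants $c,C>0$ may change from line to line. They never depend on the sample or on the small parameters $t,\varepsilon,\delta$.

### 1.4 Standing Assumptions and Preliminaries

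**Assumption 1**
1. *We have $q\ge2$ and $2\le d\le q+1$. The set $\mathcal X$ is compact and convex, with nonempty interior.*
2. *The map $f$ belongs to $C^r$, for a fixed integer $r\ge2q+5$.*
3. *$\mathcal W(f)\subset\operatorname{int}(\mathcal X)$.*

Let $\mathcal I$ be the set of maps satisfying Parts 2 and 3. We use the gap function of [18],
$$g_f(x):=\max_{y\in\mathcal X}\min_k\,\bigl(f_k(x)-f_k(y)\bigr).$$
It is nonnegative, continuous in $(f,x)$, and zero exactly on $\mathcal W(f)$. Thus $\mathcal I$ is open in $C^r$. For $f\in\mathcal I$, each $z\in\mathcal W$ has a multiplier:
$$Df(z)^\intercal\lambda=0,\qquad \lambda\geqq0,\qquad \lambda\cdot\mathbf 1=1. \tag{1}$$

**Lemma 1**
1. *If the dispersion is at most $t$, then $g_f\le\|f\|_1t$ on $\mathcal E_m$.*
2. *If every point of $\mathcal D(x)$ is within $t/2$ of a point of $\mathcal X\setminus\mathcal D(x)$, then $\Delta_f(t)\ge\operatorname{dist}(x,\mathcal W)$.*

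*Proof* Let $\tilde x\in\mathcal E_m$ and $y\in\mathcal X$, and choose a sampled point $\tilde y$ within $t$ of $y$. For some $k$, we have $f_k(\tilde x)\le f_k(\tilde y)\le f_k(y)+\|f\|_1t$. For Part 2, sample $x$ together with a finite $(t/2)$-net chosen in $\mathcal X\setminus\mathcal D(x)$. The dispersion is at most $t$, and $x\in\mathcal E_m$. ∎

## 2 The Main Result

### 2.1 Statement of the Theorem and Corollaries

**Theorem 1** *Let $q,d,r,\mathcal X$ be as in Assumption 1.*

1. *If $2q\ge3d-6$, there is an open and dense set $\mathcal G\subseteq\mathcal I$ such that each $f\in\mathcal G$ has constants $c,C>0$ with*
$$\operatorname{dist}(x,\mathcal E)\le C\sqrt{g_f(x)}\quad\text{for all }x\in\mathcal X, \tag{2}$$
$$c\sqrt t\le\Delta_f(t)\le C\sqrt t\quad\text{for all small }t>0. \tag{3}$$
2. *If $2q\le3d-10$, there is a nonempty open set of $f\in\mathcal I$ for which $\Delta_f(t)\ge c\,t^{1/3}$ for all small $t>0$.*

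Since $f$ is Lipschitz, the upper bound passes to the objective space.

**Corollary 1** *If $2q\ge3d-6$ and $f\in\mathcal G$, samples of dispersion $t$ satisfy $\mathbb H(\mathcal P,\mathcal P_m)=O(\sqrt t)$.*

The next corollary concerns simulation with common random numbers.

**Corollary 2** *Let $2q\ge3d-6$ and $f=\mathbb E[F]\in\mathcal G$, where $F$ is a random element of $C^r$ with $\mathbb E\|F\|_r^2<\infty$. Let $\bar f_n$ average $n$ independent copies of $F$, and let $\hat{\mathcal E}_{m,n}$ be the nondominated points under $\bar f_n$ of a sample of dispersion $t$. As $t\to0$ and $n\to\infty$,*
$$\mathbb H(\mathcal E,\hat{\mathcal E}_{m,n})=O_p(\sqrt t+n^{-1/2}).$$
*In particular, a grid with $n\asymp m^{1/q}$ has error $O_p\bigl((mn)^{-1/(2q+2)}\bigr)$.*

*Proof* The strong law in separable Banach spaces gives $\|\bar f_n-f\|_r\to0$ almost surely. Lemmas 5 and 7 below then bound the error by $C(\sqrt t+\|\bar f_n-f\|_2)$ for large $n$. In the Sobolev Hilbert space $H^r$, the mean squared norm of $\bar f_n-f$ is $O(1/n)$. This space embeds in $C^2$ because $r>2+q/2$. ∎

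### 2.2 Overview of the Proof Technique and Paper Organization

We show that a point with gap $\varepsilon$ is *exactly* weakly efficient for a problem within $O(\sqrt\varepsilon)$ of $f$. Generically, the weakly efficient set moves in proportion to the perturbation. The point is therefore within $O(\sqrt\varepsilon)$ of $\mathcal W(f)$.

The proof has three parts. Part 1 (§3) establishes the inequality on quadrics. Part 2 (§4) uses it to construct the nearby problem and prove the upper bounds. Part 3 (§5) proves both lower bounds. The threshold arises because a rank drop of two in $Df$ produces one quadric, whereas a rank drop of three produces two. Concluding remarks are in §6, and the stability lemma is proved in §A.

## 3 Proof Part 1: A Square-Root Inequality on Quadrics

### 3.1 Lines and Hyperbolas

**Lemma 2** *Let $\Gamma\subset\mathbb R^2$ be a line, a pair of crossing lines, or a hyperbola, with $0\in\Gamma$. Let $p$ be a real polynomial of degree at most four that is nonnegative on $\Gamma$. Suppose its homogeneous quartic part satisfies $|p_4(Y)|\le A^2\|Y\|^4$, where $A\ge0$. Then some linear form $\beta$ satisfies*
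$$\sqrt{p(Y)}\ge\sqrt{p(0)}+\beta(Y)-A\|Y\|^2\quad\text{for all }Y\in\Gamma. \tag{4}$$
*If $p(0)>0$ and $\Gamma$ is smooth at $0$, then $\beta$ agrees with $D\sqrt p(0)$ on the tangent line.*

*Proof* A nonnegative real polynomial in one variable is the squared modulus of a complex polynomial. If $\Gamma$ is a line, write $p=|h|^2$, where $h$ is quadratic in arc length with quadratic coefficient of modulus at most $A$. Multiply $h$ by a unimodular constant so that $h(0)=\sqrt{p(0)}$. Then $|h|\ge\operatorname{Re}h$ gives (4).

Otherwise, let $e_1,e_2$ be unit vectors in the asymptotic directions, and write $Y=ae_1+be_2$. The equation of $\Gamma$ has the form
$$(a-a_0)(b-b_0)=a_0b_0=:k.$$
In particular, $ab$ coincides with a linear form on $\Gamma$. We claim that $p=|h|^2$ on $\Gamma$ for some
$$h=(\text{complex affine function})+c_1a^2+c_2b^2,\qquad |c_i|^2=p_4(e_i).$$

If $k\ne0$, parametrize $\Gamma$ by $s=a-a_0\ne0$. Then $s^4p$ is a nonnegative polynomial in $s$ of degree at most eight. Its coefficients of $s^8$ and $s^0$ are $p_4(e_1)$ and $k^4p_4(e_2)$. Write it as $|\sum_{i=0}^4h_is^i|^2$, set $h=\sum_ih_is^{i-2}$, and substitute $s^{-1}=(b-b_0)/k$.

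If $k=0$, factor $p$ on each line. Multiply one factor by a unimodular constant so that both have the same value $h_*$ at the crossing. Their sum minus $h_*$ has the required form.

Normalize $h(0)=\sqrt{p(0)}$. On $\Gamma$,
$$\sqrt p\ge\operatorname{Re}h\ge\sqrt{p(0)}+(\text{linear form})-A(a^2+b^2).$$
Now $a^2+b^2=\|Y\|^2-2(e_1\cdot e_2)ab$, and $ab$ is linear on $\Gamma$. This proves (4). The last assertion holds because (4) is an equality at $0$. ∎

### 3.2 General Quadrics

**Lemma 3** *Let $p$ and $\Phi$ be real polynomials on $\mathbb R^N$ of degrees at most four and two, with coefficients bounded by $M$. Suppose $p(0)>0$, $\Phi(0)=0$, and $p+|\Phi|\ge0$ everywhere. There are a constant $C=C(M,N)$ and a linear form $\beta$ with $\|\beta\|\le C$ such that, for all $Y$,*
$$\sqrt{p(Y)+|\Phi(Y)|}\ \ge\ \sqrt{p(0)}+\beta(Y)-C\bigl(\|Y\|^2+|\Phi(Y)|\bigr). \tag{5}$$

*Proof* It suffices to prove (5) on $V:=\{\Phi=0\}$ for $N\ge2$. Indeed, apply that case to $p+(a^2+b^2)/2$ and $\Phi+ab$ on $\mathbb R^{N+2}$, which satisfy the hypotheses. Given $Y$, choose $ab=-\Phi(Y)$ with $|a|=|b|$. Averaging the inequalities at $(Y,a,b)$ and $(Y,-a,-b)$ gives (5).

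Write $\Phi=R\nu+Q$, where $R\ge0$, $\nu$ is a unit linear form, and $Q$ is a quadratic form. Fix $A=A(M,N)$ with $|p_4(Y)|\le A^2\|Y\|^4$. If $R\nu(Y)=0$ and $\|Y\|\le\sqrt M$, then
$$0\le p(0)+Dp(0)Y+C\|Y\|^2.$$
Taking $\|Y\|=\sqrt{p(0)}$ shows that $D\sqrt p(0)$ has norm at most $C$ on $\ker(R\nu)$. If $R=0$, then $V$ is a cone, and Lemma 2 on each of its lines gives (5) with $\beta=D\sqrt p(0)$.

Let $R>0$. Let $T$ be $D\sqrt p(0)$ composed with orthogonal projection onto $\ker\nu$, so that $\|T\|\le C$. On $V$, define
$$\psi(Y):=\sqrt{p(Y)}-\sqrt{p(0)}-T(Y)+A\|Y\|^2.$$
We seek $\beta=T+B\nu$. As in classical proofs of the S-lemma [16], we find the scalar $B$ by examining planes.

*Step 1: two points.* Let $Y,Y'\in V$ satisfy $\nu(Y)>0>\nu(Y')$. Then $Q(Y)<0<Q(Y')$. The two points thus span a plane that meets $V$ in a hyperbola or a pair of crossing lines, smooth at $0$. The linear form supplied by Lemma 2 differs from $T$ on this plane by a multiple of $\nu$. Therefore
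$$\frac{\psi(Y')}{\nu(Y')}\le\frac{\psi(Y)}{\nu(Y)}. \tag{6}$$

*Step 2: one point.* We show that, for some $C_1=C_1(M,N)$,
$$\psi(Y)\ge-C_1\bigl(|\nu(Y)|+\|Y\|^2\bigr)\quad\text{for all }Y\in V. \tag{7}$$
Fix $Y\ne0$, and work in a plane through $0$ containing $Y$ and the unit vector representing $\nu$. Let $\tau$ be the trace of $Q$ on this plane, and let $\omega$ be a unit linear form on it with $\omega(Y)=0$. Set
$$\tilde Q=Q-\tau\omega^2,\qquad\tilde p=p+|\tau|\omega^2,\qquad\Gamma=\{R\nu+\tilde Q=0\}.$$
Then $0,Y\in\Gamma$, and $\tilde p=p+|\Phi|\ge0$ on $\Gamma$. The polynomials $p$ and $\tilde p$ have the same values at $0$ and $Y$, the same gradient at $0$, and the same quartic part. Since $\tilde Q$ has trace zero, it is zero or indefinite. Lemma 2 gives a scalar $B'$ with
$$\sqrt{\tilde p}\ge\sqrt{p(0)}+T+B'\nu-A\|\cdot\|^2\quad\text{on }\Gamma. \tag{8}$$
In particular, $\psi(Y)\ge B'\nu(Y)$. If $\tilde Q=0$, then $\nu(Y)=0$ and (7) follows.

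Otherwise, let $\alpha=\|\tilde Q\|$ and $L=1+2R/\alpha$. On the circle of radius $L$, with the angle measured from the direction of $\nu$,
$$R\nu+\tilde Q=RL\cos\theta+\alpha L^2\cos(2\theta-\theta_0).$$
On each of the arcs $|\theta|\le\pi/3$ and $|\theta-\pi|\le\pi/3$, the last cosine takes a value at least $1/2$ and a value at most $-1/2$. Since $\alpha L/2>R$, both arcs meet $\Gamma$. The two intersection points have $\nu\ge L/2$ and $\nu\le-L/2$, respectively, and $\sqrt{\tilde p}\le CL^2$ at both. Hence (8) gives $|B'|\le CL$.

Also, $R|\nu(Y)|=|\tilde Q(Y)|\le\alpha\|Y\|^2$. Thus $L|\nu(Y)|\le|\nu(Y)|+2\|Y\|^2$, which proves (7).

*Step 3: the choice of $B$.* Put $\psi_1=\psi+C_1\|\cdot\|^2$ and
$$B_-=\sup_{V\cap\{\nu<0\}}\psi_1/\nu,\qquad B_+=\inf_{V\cap\{\nu>0\}}\psi_1/\nu,$$
with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. By (6), $B_-\le B_+$. By (7), $B_-\le C_1$, $B_+\ge-C_1$, and $\psi_1\ge0$ where $\nu=0$. We may therefore choose $B\in[B_-,B_+]\cap[-C_1,C_1]$. Then $\psi_1\ge B\nu$ on $V$, as required. ∎

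## 4 Proof Part 2: The Upper Bounds, $2q\ge3d-6$

### 4.1 Two Generic Conditions

Call $f$ *nondegenerate* if both of the following hold at every $x\in\mathcal X$:

- $\operatorname{rank}Df(x)\ge d-2$;
- if the rank is $d-2$, then for some $\nu\in\ker Df(x)^\intercal$, the form $\sum_k\nu_kD^2f_k(x)$ is nonsingular on $\ker Df(x)$.

No definiteness is required, and no second-order condition is imposed where the rank is $d-1$.

**Lemma 4** *If $2q\ge3d-6$, the nondegenerate maps are open and dense in $C^r$.*

*Proof* The excluded 2-jets form a closed semialgebraic set, which gives openness. Let $\kappa=q-d+2\ge1$. Matrices of rank at most $d-3$, if there are any, have codimension $3(\kappa+1)$. Those of rank $d-2$ have codimension $2\kappa$. Waterhouse [19] shows that the pairs of symmetric $\kappa\times\kappa$ matrices whose linear combinations are all singular have codimension $\kappa+1$. The excluded jets therefore have codimension at least $3\kappa+1$, which exceeds $q$ by hypothesis.

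A quadratic map $e$ for which $f+e$ is degenerate is a $C^1$ function of a point $x$ and an excluded jet. By the dimension count, these maps $e$ form a null set. This gives density. ∎

Call $f\in\mathcal I$ *stable* if it has a $C^r$-neighborhood $\mathcal U$ and a constant $C$ such that
$$\mathbb H(\mathcal W(f'),\mathcal W(f''))\le C\|f'-f''\|_2\quad\text{for all }f',f''\in\mathcal U.$$

**Lemma 5** *The stable maps are open and dense in $\mathcal I$.*

Openness follows from the definition. We prove density in §A.

### 4.2 From a Small Gap to a Nearby Problem

**Lemma 6** *Let $f\in\mathcal I$ be nondegenerate. There are $C,\varepsilon_1>0$ and a neighborhood $\mathcal U$ of $f$ with the following property. If $\tilde f\in\mathcal U$ and $\varepsilon:=g_{\tilde f}(x)\le\varepsilon_1$, then $x\in\mathcal W(\tilde f+e)$ for some $e$ with $\|e\|_r\le C\sqrt\varepsilon$.*

*Proof* By compactness and continuity of the gap, it suffices to fix $z\in\mathcal W(f)$ and treat all $(\tilde f,x)$ near $(f,z)$. We may assume $0<\varepsilon\le1$. Put $K=\ker Df(z)$. By (1), the rank of $Df(z)$ is $d-1$ or $d-2$.

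*Step 1: scaling.* Suppose the rank is $d-2$. On the plane $\ker Df(z)^\intercal$, the determinant of $\sum_k\nu_kD^2f_k(z)|_K$ is a nonzero homogeneous polynomial in $\nu$. It vanishes on only finitely many lines. As $w$ ranges over the positive vectors, the line $w^\perp\cap\ker Df(z)^\intercal$ takes infinitely many positions. Choose a $w$ that avoids the exceptional lines, and divide objective $k$ by $w_k$. This preserves weak efficiency and changes gaps and norms by bounded factors.

We may thus fix a unit vector $\nu\in\ker Df(z)^\intercal$ with $\nu\cdot\mathbf 1=0$ for which $\sum_k\nu_kD^2f_k(z)|_K$ is nonsingular.

*Step 2: reduction to one equation.* For small $\eta\in K$ and $u\in\mathbb R^d$, solve
$$\tilde f(x+\eta+\xi)-\tilde f(x)+u=v\mathbf 1+\Phi\nu \tag{9}$$
for $(\xi,v,\Phi)\in K^\perp\times\mathbb R\times\mathbb R$. If the rank is $d-1$, omit the last term and set $\Phi=0$.

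By (1), $\mathbf 1\notin\operatorname{im}Df(z)$, so the linearization in the unknowns is invertible. The implicit function theorem gives a unique small solution. It vanishes at $(\eta,u)=0$ and has uniformly bounded derivatives through order four on a fixed ball.

Put $u_k=\sigma_k^2$ and $Y=(\eta,\sigma)$. The point $x+\eta+\xi$ is feasible, and by (9) each objective there exceeds its value at $x$ by at most $v+|\Phi|$. The definition of the gap gives
$$\varepsilon+v(Y)+|\Phi(Y)|\ge0 \tag{10}$$
on a fixed ball.

*Step 3: removing the cubic terms of $\Phi$.* Suppose the rank is $d-2$. At $(\tilde f,x)=(f,z)$, the Hessian $H=D^2_\eta\Phi(0)$ is the nonsingular form from Step 1. Hence $H^{-1}$ is uniformly bounded nearby.

Because $\Phi$ is even in each $\sigma_k$, its quadratic Taylor part has no mixed $\eta\sigma$ terms. For the same reason, its cubic part is $\eta\cdot G(Y)$ for a homogeneous quadratic map $G$ with bounded coefficients. The substitution
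$$Y=Y'-\bigl(H^{-1}G(Y'),0\bigr)$$
cancels the cubic part. It is a diffeomorphism near $0$ on a ball of fixed size, and $Y'=Y+O(\|Y\|^2)$. If the rank is $d-1$, take $Y'=Y$. In both cases,
$$\Phi=\Phi_2(Y')+O(\|Y'\|^4),\qquad v=v_3(Y')+O(\|Y'\|^4),$$
where $\Phi_2$ and $v_3$ have degrees at most two and three, have bounded coefficients, and vanish at $0$.

Set $p=\varepsilon+v_3+M\|Y'\|^4$ for a large fixed $M$. Then $p+|\Phi_2|\ge0$ on a fixed ball by (10), and outside that ball because the quartic term dominates. Apply Lemma 3. At small $Y$ with $\Phi(Y)=0$, we have $|\Phi_2|\le C\|Y\|^4$ and $p+|\Phi_2|\le\varepsilon+v+C\|Y\|^4$. Consequently,
$$\sqrt{\varepsilon+v(Y)}\ge\sqrt\varepsilon+\beta(Y)-C\|Y\|^2,\qquad\|\beta\|\le C. \tag{11}$$

*Step 4: the perturbation.* For $y\in\mathcal X$, define
$$P_k(y)=\tilde f_k(y)-\tilde f_k(x),\qquad\varphi(y)=\max_kP_k(y),\qquad u_k=\varphi(y)-P_k(y)\ge0.$$
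If $y=x+\eta+\xi$ is near $x$, then (9) holds with $v=\varphi(y)$ and $\Phi=0$. Average (11) over $\sigma=\pm(\sqrt{u_k})_k$. For a vector $b$ that is independent of $y$ and has $\|b\|\le C$, we obtain
$$\sqrt{\varepsilon+\varphi(y)}\ge\sqrt\varepsilon+b\cdot(y-x)-C\bigl(\|y-x\|^2+|u|_1\bigr). \tag{12}$$
Increasing $C$ makes the right side negative when $y$ is not near $x$. Thus (12) holds on all of $\mathcal X$.

Now use $\varphi\ge2\sqrt\varepsilon\,(\sqrt{\varepsilon+\varphi}-\sqrt\varepsilon)$ and $|u|_1=d\varphi-\sum_kP_k$. With $\delta=2C\sqrt\varepsilon$, inequality (12) gives $\varphi+e_0\ge0$ on $\mathcal X$, where
$$e_0(y)=\frac{\delta\|y-x\|^2-\delta\sum_kP_k(y)-2\sqrt\varepsilon\,b\cdot(y-x)}{1+d\delta}.$$
Since $e_0(x)=0$, this says that $x\in\mathcal W(\tilde f+e_0\mathbf 1)$. Moreover, $\|e_0\mathbf 1\|_r\le C\sqrt\varepsilon$. ∎

### 4.3 Bounds That Hold for Every Discretization

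**Lemma 7** *Let $f\in\mathcal I$ be stable and nondegenerate. For every map in a neighborhood of $f$, the set $\mathcal W$ is the closure of $\mathcal E$, and (2) and the upper bound in (3) hold. The constants and the range of $t$ are uniform on this neighborhood.*

*Proof* Fix a map near $f$, and denote it again by $f$. All estimates below are uniform in this choice.

Let $z\in\mathcal W$ and let $\delta>0$ be small. Stability, applied to $f-\delta\|\cdot-z\|^2\mathbf 1$, gives a point $z'\in\mathcal X$ with $\|z'-z\|\le C\delta$ and
$$\max_k\bigl(f_k(y)-f_k(z')\bigr)\ge\delta\bigl(\|y-z\|^2-\|z'-z\|^2\bigr)\quad\text{for all }y\in\mathcal X. \tag{13}$$
Hence all of $\mathcal D(z')$ lies within $C\delta$ of $z$. This set contains an efficient point, namely a minimizer of $\sum_kf_k$ over it. Letting $\delta\to0$ shows that $\mathcal W=\operatorname{cl}\mathcal E$.

Lemma 6 and stability now give (2) for small gaps. For the other points, (2) follows from boundedness of $\mathcal X$. By Lemma 1, $\operatorname{dist}(\mathcal E_m,\mathcal E)\le C\sqrt t$.

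For the reverse distance, take $z\in\mathcal E$ and $\delta=\sqrt t$ in (13). Choose $\tilde x\in\mathcal X_m$ within $t$ of $z'$, choose $\tilde y\in\mathcal E_m\cap\mathcal D(\tilde x)$, and put $h=\tilde y-\tilde x$. The gap of $\tilde y$ is $O(t)$, so $\tilde y$ stays a fixed distance from the boundary of $\mathcal X$. The point $z'+h$ is within $t$ of $\tilde y$ and is therefore feasible for small $t$. For every $k$,
$$f_k(z'+h)-f_k(z')\le f_k(\tilde x+h)-f_k(\tilde x)+Ct\|h\|\le Ct\|h\|.$$
Taking $y=z'+h$ in (13) yields $\delta(\|h\|^2-C\delta\|h\|)\le Ct\|h\|$. Thus $\|h\|\le C(\delta+t/\delta)$, and $\|\tilde y-z\|\le C\sqrt t$. ∎

## 5 Proof Part 3: The Lower Bounds

### 5.1 The Square-Root Rate Is Attained, $2q\ge3d-6$

Consider the following condition on $f\in\mathcal I$: the objective $f_1$ has a unique minimizer $z_1$, its Hessian there is positive definite, and $\nabla f_2(z_1),\dots,\nabla f_d(z_1)$ are linearly independent. This condition is open. For density, choose any minimizer $z_1$ and add a small positive multiple of $\|\cdot-z_1\|^2$ to $f_1$. Then add small linear terms to the other $d-1\le q$ objectives.

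Let $\mathcal G$ consist of the stable, nondegenerate maps that satisfy this condition. It is open and dense in $\mathcal I$, and Lemma 7 applies to it. It remains to prove the lower bound in (3).

Choose a nonvanishing $C^1$ vector field $\omega$ near $z_1$ with $\omega\cdot\nabla f_2=0$ and $\omega\cdot\nabla f_k=-1$ for $k\ge3$. Put $\gamma=\omega\cdot\nabla f_1$. Near $z_1$, independence forces $\lambda_1>0$ in (1), so $\gamma\ge0$ on $\mathcal W$. Also,
$$\nabla\gamma(z_1)=D^2f_1(z_1)\,\omega(z_1)\ne0.$$

Fix a small $\mu>0$. Then $F=f_1+\mu f_2$ has a unique minimizer $z$ near $z_1$, with $F(y)-F(z)\ge c\|y-z\|^2$ on $\mathcal X$. At this point, $\gamma(z)=0$, $\nabla\gamma(z)\ne0$, and $\nabla f_2(z)\ne0$. The point $x_\delta=z-\delta\nabla\gamma(z)$ has $\gamma(x_\delta)\le-c\delta$. Hence $\operatorname{dist}(x_\delta,\mathcal W)\ge c\delta$.

If $y\in\mathcal D(x_\delta)$, then $F(y)\le F(x_\delta)\le F(z)+C\delta^2$. It follows that $\|y-z\|\le C\delta$ and
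$$0\le\mu\bigl(f_2(x_\delta)-f_2(y)\bigr)\le F(x_\delta)-F(y)\le C\delta^2.$$
A step of length $C\delta^2$ from $y$ in the direction $\nabla f_2(z)$ therefore leaves $\mathcal D(x_\delta)$. Lemma 1 with $\delta=c\sqrt t$ completes Part 1 of Theorem 1. ∎

### 5.2 An Open Set of Counterexamples, $2q\le3d-10$

The construction uses the equation $w^2=\bar w$ in $\mathbb C$, which describes the intersection of two conics. Its solutions are $0,1,\zeta,\zeta^2$, where $\zeta=e^{2\pi i/3}$. The last three surround the first, so no linear form is positive at all three.

*Step 1: the model.* Let $\kappa=q-d+3\ge2$. The hypothesis says that $d-3\ge2\kappa+1$. Translate so that $0\in\operatorname{int}(\mathcal X)$, and write
$$x=(u,y),\qquad u\in\mathbb R^{d-3},\qquad y=(w,y')\in\mathbb C\times\mathbb R^{\kappa-2}.$$
Group the first $2\kappa+1$ coordinates of $u$ as $a_1,a_2\in\mathbb C$, $a_3\in\mathbb C^{\kappa-2}$, and $s\in\mathbb R$.

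Every real triple can be written uniquely as $(S+\operatorname{Re}(\zeta^j\Psi))_{j=0,1,2}$ with $S\in\mathbb R$ and $\Psi\in\mathbb C$. Its largest entry is at least $S+|\Psi|/2$. Let the objectives of $f^0$ be the coordinates of $u$, followed by the triple determined by
$$S^0=-\sum_iu_i+\|y'\|^2+s|w|^2+\operatorname{Re}(\bar a_1w),\qquad\Psi^0=w^2+a_2\bar w+a_3\cdot y'.$$
On a small ball in $\operatorname{int}(\mathcal X)$ about $0$, the condition $u\leqq0$ implies $S^0+|\Psi^0|/2\ge(|u|_1+\|y\|^2)/2$. Add to all objectives a smooth nonnegative function that vanishes near $0$ and makes every objective positive outside this ball. Then $f^0\in\mathcal I$ and $\mathcal D(0)=\{0\}$.

Let $f$ be close to $f^0$. On a small fixed box $U$ about $0$, use $(f_1,\dots,f_{d-3},y)$ as coordinates, again denoted $(u,y)$. Distances change by bounded factors. The first $d-3$ objectives are now $u$. The last three are $F_j=S+\operatorname{Re}(\zeta^j\Psi)$, where $(S,\Psi)$ is $C^3$-close to $(S^0,\Psi^0)$. We may assume $\partial F_j/\partial u_i\le-1/2$ on $U$.

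*Step 2: a curve of points.* For $\mu\in\mathbb C$ and $h=(h_1,h')\in\mathbb C\times\mathbb R^{\kappa-2}$, define
$$\Psi_x(h)=\Psi(u,y+h)-\Psi(x),\qquad S_{x,\mu}(h)=S(u,y+h)-S(x)+\operatorname{Re}(\mu\Psi_x(h)).$$
The increment of $F_j$ is then $S_{x,\mu}+\operatorname{Re}((\zeta^j-\mu)\Psi_x)$. We require the identities
$$DS_{x,\mu}(0)h=0,\qquad D\Psi_x(0)h=-\delta\bar h_1,\qquad\min_{h'}\tfrac12D^2S_{x,\mu}(0)[h,h]=-\delta|h_1|^2. \tag{14}$$
These are $3\kappa+3$ real equations in the $3\kappa+3$ unknowns $(a_1,a_2,a_3,s,w,y',\mu)$, with the other coordinates of $u$ set to zero. For $f^0$ and $\delta=0$, the origin solves them. The linearizations of the three left sides in the unknowns are
$$\operatorname{Re}(\bar a_1h_1)+2y'\cdot h',\qquad2wh_1+a_2\bar h_1+a_3\cdot h',\qquad s|h_1|^2+\operatorname{Re}(\mu h_1^2).$$
They determine the unknowns uniquely. By the implicit function theorem, (14) has a solution $(x_\delta,\mu_\delta)$ for all $f$ near $f^0$ and all small $\delta>0$. The solution tends to zero as $(f,\delta)\to(f^0,0)$. By compactness, we may assume $\mathcal D(x_\delta)\subset U$.

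*Step 3: the set $\mathcal D(x_\delta)$ is thin.* Write $x_\delta=(u_\delta,y_\delta)$, and let $(u,y_\delta+h)\in\mathcal D(x_\delta)$. Then $u\leqq u_\delta$, and since $\mu_\delta$ is small,
$$0\ge\tfrac12|u-u_\delta|_1+S_{x_\delta,\mu_\delta}(h)+\tfrac13|\Psi_{x_\delta}(h)|. \tag{15}$$
By (14) and closeness to the model, the last two terms sum to at least $\|h\|^2/4-\delta\|h\|$. Thus $\|h\|\le4\delta$. The first and third identities in (14) now give
$$S_{x_\delta,\mu_\delta}(h)\ge-\delta|h_1|^2-C\|h\|^3\ge-C\delta^3.$$
By (15), $|u-u_\delta|_1\le C\delta^3$. Increasing $u_1$ by $C\delta^3$ therefore moves any point of $\mathcal D(x_\delta)$ out of that set.

*Step 4: the point $x_\delta$ is far from $\mathcal W$.* The minimum in (14) is attained at $h'=Lh_1$, where the real-linear map $L$ tends to zero as $(f,\delta)\to(f^0,0)$. Let $\|x-x_\delta\|\le\gamma\delta$ for a small fixed $\gamma>0$. The first and second $y$-derivatives of $S$ and $\Psi$ at $x$ differ from those at $x_\delta$ by $O(\gamma\delta)$. Their third $y$-derivatives are small, because they vanish in the model. Hence, for $v\in\mathbb C$ with $|v|\le2$,
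$$\delta^{-2}\Psi_x(\delta v,\delta Lv)=v^2-\bar v+\rho_1(v),$$
$$\delta^{-3}S_{x,\mu_\delta}(\delta v,\delta Lv)=\ell(v)-|v|^2+\rho_2(v).$$
Here $\ell$ is a real-linear form of unrestricted size. The errors $\rho_1,\rho_2$ are as small as we wish in $C^1$ once $\gamma$, $\delta$, and $\|f-f^0\|_r$ are small.

The zeros $1,\zeta,\zeta^2$ of $v^2-\bar v$ are nondegenerate, since the Jacobian determinant there is $3$. The first function thus has three zeros near them, whose convex hull contains $0$. At one of these zeros $\ell\le0$, so the second function is negative there. The corresponding step strictly lowers all three $F_j$ and leaves $u$ fixed. Lowering each $u_i$ slightly then improves every objective, so $x\notin\mathcal W$.

Thus $\operatorname{dist}(x_\delta,\mathcal W)\ge c\delta$. Step 3 and Lemma 1, with $\delta=ct^{1/3}$, prove Part 2 of Theorem 1. ∎

## 6 Concluding Remarks

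For interior efficient sets with $d\le q+1$, the square-root rate is generic when $2q\ge3d-6$ and fails on an open set when $2q\le3d-10$. We have not decided the cases $3d-9\le2q\le3d-7$, where the dimension count in Lemma 4 fails and the construction in §5.2 has too few parameters. We also do not treat $d>q+1$ or weakly efficient points on the boundary of $\mathcal X$. Our constants, unlike the bound for spherical level sets in [14], are not explicit.

## A Supporting Results: Generic Stability of the Weakly Efficient Set

We prove Lemma 5 by showing that a multiplier inequality holds on a dense set (§A.1) and implies stability (§A.2).

### A.1 A Generic Multiplier Inequality

Let $J=q+2$. A *configuration of level $\varepsilon>0$* for $f$ is a tuple $\omega$ of points $x,y_1,\dots,y_J\in\Omega$ and vectors $\lambda_1,\dots,\lambda_J\in\mathbb R^d_+$ such that, for all $j$ and $k$,
$$\sum_j|\lambda_j|_1=1,\qquad Df(y_j)^\intercal\lambda_j=0,\qquad\lambda_{jk}\bigl(f_k(x)-f_k(y_j)-\varepsilon\bigr)=0.$$
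Define
$$a(f,\omega)=\Bigl\|\sum_jDf(x)^\intercal\lambda_j\Bigr\|,\qquad\ell_\omega(e)=\sum_j\lambda_j\cdot\bigl(e(y_j)-e(x)\bigr),$$
$$b(\omega)=\sum_k\Bigl\|\sum_j\lambda_{jk}(y_j-x)\Bigr\|+\sum_{j,k}\lambda_{jk}\|y_j-x\|^2>0.$$
Taylor's theorem gives
$$|\ell_\omega(e)|\le b(\omega)\|e\|_2. \tag{16}$$
For suitable unit vectors $v_k$, the quadratic map $e^\omega$ with components $v_k\cdot(y-x)+\|y-x\|^2$ satisfies $\ell_\omega(e^\omega)=b(\omega)$. Its coefficients are uniformly bounded.

Call $f$ *regular* if there is an $\varepsilon_0>0$ such that $a(\tilde f,\omega)\ge\varepsilon_0b(\omega)$ whenever $\|\tilde f-f\|_r<\varepsilon_0$ and $\omega$ is a configuration for $\tilde f$ of level less than $\varepsilon_0$.

**Lemma 8** *Regular maps are dense in $C^r$.*

*Proof* Let $\Pi$ be the space of polynomial maps of degree at most some fixed integer that is at least $r$. Let $\Sigma$ consist of the $P\in\Pi$ for which there are $P_n\to P$ in $\Pi$ and configurations $\omega_n$ for $P_n$, with levels tending to zero and $a(P_n,\omega_n)/b(\omega_n)\to0$. Polynomials are dense in $C^r$. It therefore suffices to show that $\Sigma$ contains all nonregular members of $\Pi$ and has empty interior.

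*Step 1: interpolation.* We use Kergin interpolation [9,12], which handles colliding points in a similar way in [5]. Given $2J+2$ nodes in $\Omega$ and a map $e\in C^{2J+1}$, it provides a polynomial of degree at most $2J+1$ that matches $e$ and $De$ at every repeated node. Its coefficients are at most $C\|e\|_{2J+1}$, with $C$ independent of the nodes. Note that $2J+1\le r$.

If $P\in\Pi$ is not regular, choose $f_n\to P$ in $C^r$ and configurations $\omega_n$ that witness this. Interpolate $f_n-P$ at the points of $\omega_n$, each listed twice, and add $P$. The resulting polynomials $P_n\to P$ have the same configurations and the same values of $a$. Hence $P\in\Sigma$.

*Step 2: selection.* We use monotonicity, definable choice, and $C^1$ cell decomposition for semialgebraic sets [3]. Suppose the semialgebraic set $\Sigma$ has interior. For $P\in\Sigma$ and $\varepsilon>0$, take the infimum of
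$$\|P'-P\|_r+a(P',\omega)/b(\omega)$$
over $P'\in\Pi$ and configurations $\omega$ of level $\varepsilon$ for $P'$. Such pairs exist at every level, by scaling $P'$. The infimum is semialgebraic and has lower limit zero as $\varepsilon\downarrow0$. By monotonicity, it tends to zero.

Choose semialgebraic maps $P'(P,\varepsilon)$ and $\omega(P,\varepsilon)$ that attain the infimum within $\varepsilon$. On some set $V\times(0,\varepsilon_2)$, with $V$ open and nonempty, these maps are $C^1$ and each $\lambda_{jk}$ is either always zero or always positive. After shrinking $V$, the semialgebraic limit $x_0(P)=\lim_{\varepsilon\downarrow0}x(P,\varepsilon)$ is also $C^1$.

Let $\psi$ be a coordinate of $P'-P$ or of $x-x_0$. It tends to zero for each $P\in V$. Each partial derivative $\partial_i\psi$ with respect to $P$ has a limit in $[-\infty,\infty]$ as $\varepsilon\downarrow0$. If this limit is nonzero, then $P$ belongs to one of the countably many relatively closed sets
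$$\{P\in V:\ \pm\partial_i\psi(P,\varepsilon)\ge1/n\ \text{ for all }0<\varepsilon<\min(\varepsilon_2,1/n)\}.$$
These sets have empty interior, by the mean value theorem and the pointwise convergence of $\psi$. By Baire's theorem, there is a $P\in V$ at which $\partial_PP'\to\mathrm{Id}$ and $\partial_Px$ stays bounded as $\varepsilon\downarrow0$.

*Step 3: differentiation.* At this $P$, and with $\varepsilon$ fixed, differentiate the identities $P'_k(x)-P'_k(y_j)=\varepsilon$, valid where $\lambda_{jk}>0$, in the direction $e^\omega\in\Pi$. Denote the derivatives by dots. Multiply by $\lambda_{jk}$ and sum. The terms containing $\dot y_j$ vanish, leaving
$$\ell_\omega(\dot P')=\Bigl(\sum_jDP'(x)^\intercal\lambda_j\Bigr)\cdot\dot x.$$
As $\varepsilon\downarrow0$, we have $\dot P'=e^\omega+o(1)$ and $\dot x=O(1)$. By (16), $(1-o(1))\,b(\omega)\le C\,a(P',\omega)$. This contradicts $a/b\to0$. ∎

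### A.2 From the Multiplier Inequality to Stability

**Lemma 9** *Every regular $f\in\mathcal I$ is stable.*

*Proof* Decrease $\varepsilon_0$ and choose a ball $\mathcal U$ about $f$, of radius less than $\varepsilon_0$, so that all maps in $\mathcal U$ have gap greater than $\varepsilon_0$ on the boundary of $\mathcal X$. Given $f',f''\in\mathcal U$ and $x_0\in\mathcal W(f')$, put
$$e=f''-f',\qquad f^s=f'+se,\qquad G(x,s)=g_{f^s}(x),\qquad L=\|e\|_2/\varepsilon_0,$$
$$\vartheta(s)=\min\{G(x,s):x\in\mathcal X,\ \|x-x_0\|\le Ls\},\qquad 0\le s\le1.$$
The function $\vartheta$ is continuous and nonnegative, and $\vartheta(0)=0$. We show that its upper right derivative is nonpositive wherever $0<\vartheta<\varepsilon_0$. This forces $\vartheta(1)=0$, so that $\operatorname{dist}(x_0,\mathcal W(f''))\le L$. Symmetry then proves the lemma. The derivative estimate is of a standard type for value functions [1].

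Fix such an $s$ and a minimizer $x$, which is interior to $\mathcal X$. Each maximizer $y$ in the definition of $G(x,s)$ is weakly efficient, and hence interior too. Call $k$ *active* at $y$ if $f^s_k(x)-f^s_k(y)=G(x,s)$. Consider all maximizers $y$ and all probability vectors $\lambda$ supported on their active indices with $Df^s(y)^\intercal\lambda=0$. Let $\mathcal S$ be the convex hull of the corresponding vectors
$$\bigl(Df^s(x)^\intercal\lambda,\ \lambda\cdot(e(x)-e(y))\bigr)\in\mathbb R^{q+1}.$$
This set is compact. By Carathéodory's theorem, each $(\alpha,\alpha_0)\in\mathcal S$ comes from a configuration of level $\vartheta(s)$. Regularity and (16) give $|\alpha_0|\le L\|\alpha\|$. By the minimax theorem, some $v$ with $\|v\|\le L$ satisfies
$$\alpha\cdot v+\alpha_0\le0\quad\text{for all }(\alpha,\alpha_0)\in\mathcal S. \tag{17}$$

Let $\tau_n\downarrow0$, and let $y_n$ be a maximizer for $G_n:=G(x+\tau_nv,s+\tau_n)$. Along a subsequence, $y_n$ converges to a maximizer $y$ for $G(x,s)$. By (17) and Farkas' lemma, there is a $w\in\mathbb R^q$ with
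$$\nabla f^s_k(x)\cdot v+e_k(x)-e_k(y)+\nabla f^s_k(y)\cdot w\le0\quad\text{for all active }k.$$
For these $k$, first-order expansion gives
$$f^s_k(x)-f^s_k(y_n+\tau_nw)\ge G_n-o(\tau_n).$$
For inactive $k$, the same inequality holds for large $n$ by continuity. Since $y_n+\tau_nw$ is feasible, $G_n\le G(x,s)+o(\tau_n)$. Finally, $\vartheta(s+\tau_n)\le G_n$, which gives the derivative bound. ∎

Since $\mathcal I$ is open, Lemmas 8 and 9 prove Lemma 5.

## References

1. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer (2000)
2. Daniilidis, A., Pang, C.H.J.: Continuity and differentiability of set-valued maps revisited in the light of tame geometry. J. London Math. Soc. **83**, 637–658 (2011)
3. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)
4. Fefferman, C., Phong, D.H.: On positivity of pseudo-differential operators. Proc. Natl. Acad. Sci. USA **75**, 4673–4674 (1978)
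5. Gass, L., Stecconi, M.: The number of critical points of a Gaussian field: finiteness of moments. Probab. Theory Related Fields **190** (2024)
6. Han, Y.: Directional derivatives and error bounds of merit functions in vector optimization. arXiv:2607.18781 (2026)
7. Ioffe, A.D.: A Sard theorem for tame set-valued mappings. J. Math. Anal. Appl. **335**, 882–901 (2007)
8. Jiao, L., Lee, J.H., Pham, T.S.: Pareto optimality under nondegeneracy at infinity. arXiv:2610.24983 (2026)
9. Kergin, P.: A natural interpolation of $C^K$ functions. J. Approx. Theory **29**, 278–293 (1980)
10. Lee, G.M., Pham, T.S.: Stability and genericity for semi-algebraic compact programs. J. Optim. Theory Appl. **169**, 473–495 (2016)
11. Lovison, A., Pecci, F.: Hierarchical stratification of Pareto sets. arXiv:1407.1755 (2014)
12. Micchelli, C.A.: A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation. Rocky Mountain J. Math. **10**, 485–497 (1980)
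13. Ondes, B.E., Hunter, S.R.: On the Hausdorff distance between a Pareto set and its discretization. In: Proceedings of the 2021 Winter Simulation Conference (2021)
14. Ondes, B.E., Hunter, S.R.: An upper bound on the Hausdorff distance between a Pareto set and its discretization in bi-objective convex quadratic optimization. Optim. Lett. **17**, 45–74 (2023)
15. Ondes, B.E., Hunter, S.R.: Global multi-objective simulation optimization: error bounds and convergence rates. Preprint, Optimization Online (2025)
16. Pólik, I., Terlaky, T.: A survey of the S-lemma. SIAM Review **49**, 371–418 (2007)
17. Smale, S.: Global analysis and economics I: Pareto optimum and a generalization of Morse theory. In: Dynamical Systems, pp. 531–544. Academic Press (1973)
18. Tanabe, H., Fukuda, E.H., Yamashita, N.: New merit functions for multiobjective optimization and their properties. arXiv:2010.09333 (2020)
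19. Waterhouse, W.C.: The codimension of singular matrix pairs. Linear Algebra Appl. **57**, 227–245 (1984)
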